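# How Large a Sketch Does Online Hashing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online sketching hashing learns hash functions from a small summary of a stream, in the hope of retrieving as well as a method trained on all the data. Existing guarantees concern the accuracy of the summary. We determine what a summary of a given size is worth for retrieval. For $c$-approximate Euclidean near neighbor search among $n$ points, the best worst-case hashing exponent attainable with a sketch of $n^\mu$ bits, $0\le\mu<1$, is
$$\max\Big\{\frac{1-\mu}{c^2},\ \frac1{2c^2-1}\Big\}.$$
Thus a subpolynomial sketch cannot improve the exponent of locality-sensitive hashing, while $n^{(c^2-1)/(2c^2-1)+o(1)}$ bits, always fewer than $\sqrt n$, are necessary and sufficient to match optimal batch hashing. More generally, we obtain the full trade-off among sketch size, index size and query cost. Our scheme makes one pass in arbitrary order, never revises a code, and has a mergeable sketch. The lower bound covers every sketch, including one computed offline.

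**Table 1. Notations.**

| Notation | Description |
|---|---|
| $[n]$ | The set $\{1,\dots,n\}$ |
| $x_1,\dots,x_n$; $q$ | Rows of the stream in $\mathbb R^d$; a query |
| $c>1$ | Approximation factor |
| $S=n^\mu$ | Sketch size in bits |
| $U=n^{\rho_u}$ | Number of buckets per row |
| $B=n^{\rho_q}$ | Number of probes, and of false candidates, per query |

## 1 Introduction

Hashing answers a near neighbor query by inspecting only the points that share a bucket with it. There are two families of methods. Data-independent methods, known as locality-sensitive hashing (LSH) [1], fix their functions in advance. In Euclidean space they use about $n^\rho$ tables and candidates with $\rho=1/c^2$ [2], which is optimal for this family [3]. Data-dependent methods fit their functions to the data [4]. They reach $\rho=1/(2c^2-1)$ [5], which is again optimal in a natural model [6].

Online sketching hashing (OSH) [8] aims to have the advantages of both by learning from a small one-pass sketch. Chen, Yang, Zhao, King and Lyu [9] accelerated it (FROSH) and distributed it (DFROSH). Three issues remain. First, their theorems bound the error of a covariance estimate and do not say how well the codes retrieve. Second, the methods with optimal retrieval guarantees use all the data and accommodate new points by rehashing old ones. Third, to our knowledge, it was unknown how large a sketch must be to recover any given part of the gap between the two exponents.

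We resolve these issues for worst-case data. Our contributions are as follows.

- First, we give an online scheme, Query-Peeling Hashing (QPH), whose sketch is a random sample of about $n^\mu$ compressed rows. It attains the exponent $\max\{(1-\mu)/c^2,\,1/(2c^2-1)\}$, although each row receives its final code on arrival.
- Second, we prove that no sketch of that size does better, whatever it stores and however it is computed.
- Third, we prove both bounds along the entire trade-off between index size and query cost.
- Fourth, we show that QPH needs little working memory, can be distributed without loss, and supports queries in time matching its exponent.

The time QPH takes to hash a row is a polynomial in $n$ of large degree. Our result settles the required sketch size, and we do not propose QPH as a practical replacement for FROSH.

Section 2 gives the model and earlier work. Section 3 describes the scheme and states the results, and Section 4 proves them. Section 5 evaluates the exponents, and Section 6 concludes.

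## 2 Problem Definition and Related Work

### 2.1 Notations and Problem Definition

Table 1 lists the main symbols. Norms are Euclidean, $n$ is known in advance, and the search radius is scaled to $1$. All maps below may use shared randomness that is independent of the stream and the query.

**Definition 1.** An *$(S,U,B)$ online scheme* starts from a fixed state $\sigma_0$ and computes
$$C_i=h_i(\sigma_{i-1},x_i),\qquad \sigma_i=\mathrm{update}_i(\sigma_{i-1},x_i)\in\{0,1\}^S,\qquad C_q=g(\sigma_n,q).$$
Here $C_i$ is the set of buckets that receive row $i$, and $C_q$ is the set probed by $q$. For every stream and query we require:

- **(R1)** $|C_i|\le U$ and $|C_q|\le B$.
- **(R2)** If $\|x_i-q\|\le1$, then $C_i\cap C_q\neq\emptyset$ with probability at least $0.9$.
- **(R3)** $\mathbb E\sum_{i:\|x_i-q\|>c}|C_i\cap C_q|\le B$.

An *advised scheme* is more powerful. An arbitrary function of the whole stream and the shared randomness first produces $\sigma^*\in\{0,1\}^S$. Both $h_i$ and $\mathrm{update}_i$ receive $\sigma^*$, and $C_q=g(\sigma^*,q)$. Moreover, (R2) is weakened: if some row is within distance $1$ of $q$, then with probability at least $0.9$ some row within distance $c$ shares a bucket with $q$.

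An online scheme is an advised scheme with $\sigma^*=\sigma_n$. So is any method that first trains an $S$-bit model and then hashes the data with it. Multiple tables, multiple probes and asymmetric codes are allowed. The maps cannot read the hash tables, so everything they know about other rows passes through the sketch.

### 2.2 Online Sketching Hashing and Optimal Hashing

OSH maintains the mean of the rows and an $\ell\times d$ Frequent Directions sketch [10] of the centered data. Its bits are signs of projections on the leading singular vectors of the sketch. FROSH and DFROSH change how this sketch is computed. Used with bucket lookup, all three fit the form of an advised scheme.

To describe the known worst-case bounds, define for $\gamma\ge1$
$$\kappa(\gamma)=\frac{\gamma+\gamma^{-1}}2\sqrt{\rho_q}+\frac{\gamma-\gamma^{-1}}2\sqrt{\rho_u}.\tag{1}$$
This function is continuous and nondecreasing. Data-independent spherical filters [12] achieve all exponents with $\kappa(c)\ge1$ [7], [13]. Andoni, Laarhoven, Razenshteyn and Waingarten [7] achieve all exponents with $\kappa(\sqrt{2c^2-1})\ge1$ by data-dependent filters, and prove a matching hashing lower bound on random data.

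The constructions of [5], [7] learn a new partition inside every bucket, recursively, so they depend on all rows. Insertions are handled by periodic rebuilding [11]. The lower bound of [6] limits the description length of a hash function, but gives $1/(2c^2-1)$ throughout the range it covers. Coleman et al. [15] study a different problem, in which the sketch itself must identify the neighbors.

We borrow shells, filters and the recentering of dense caps from [5], [7], and the initial random grid from [16]. Our lower bound builds on the noise arguments of [3], [7], [14]. The contribution is the exact dependence on the sketch size between the two classical endpoints.

## 3 Our Proposal

### 3.1 Motivation and QPH

One might run a batch algorithm on a sample of $n^\mu$ rows. Its recursion, however, would run out of sample points while the buckets still held $n^{1-\mu}$ rows.

We instead fit the hash functions to the *queries*. After dimension reduction there are polynomially many queries, and listing them requires no data. A structure fitted to a set of queries serves most of them well, whatever the data. The sample only has to identify the exceptions, which are passed to the next structure. No far row will collide with a query at more than the LSH rate. Each exception is therefore caused by at least $n^{1-\mu}$ rows, and is visible in the sample.

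The constants used below are fixed in Definition 2. Draw $\mathbf G\in\mathbb R^{m\times d}$ with independent $N(0,(1-5\delta)^2/m)$ entries, and draw $u$ uniformly from $[0,L)^m$. With coordinatewise operations, put
$$y(x)=\Big\lfloor\frac{\sqrt m}{\delta}\mathbf Gx+u\Big\rfloor,\qquad \mathrm{cell}(x)=\Big\lfloor\frac{y(x)}L\Big\rfloor,\qquad \phi(x)=\frac{\delta}{\sqrt m}\,\big(y(x)\bmod L\big).$$
The map $\phi$ takes values in a grid $\mathcal X$ of $L^m$ points, each of norm at most $R=\delta L$. Two grid points are *close* if their distance is at most $1-3\delta$, and *distant* if it is at least $c_0+2\delta$.

Section 3.2 builds a forest from any set $Q\subseteq\mathcal X$ whose points carry integer time stamps. For each time $i$, every grid point has one *$i$-route* in the forest as a row and one as a query. A random subset of the leaves is *active*. Let $s^i(q,x)$ be the expected number of active leaves on the $i$-routes of both the query $q$ and the row $x$. This expectation is over the activation only.

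The sketch is $\{(i,\phi(x_i)):i\in\mathcal I\}$ for a random set $\mathcal I\subseteq[n]$. It determines forests $\mathcal F_1,\dots,\mathcal F_J$ as follows. Put $t_1(q)=0$ for all $q\in\mathcal X$. Build $\mathcal F_j$ from $Q_j=\{q:t_j(q)<\infty\}$ with stamps $t_j$, and define
$$f^i_j(q,x)=n^{1-\mu-\rho_q-3\epsilon}\,s^i_j(q,x)\,\mathbf 1[q,x\text{ distant}],\tag{2}$$
$$t_{j+1}(q)=\min\Big\{t:\sum_{i\in\mathcal I,\ t_j(q)<i\le t}f^i_j(q,\phi(x_i))\ge n^{2\epsilon}\Big\},\tag{3}$$
where $\min\emptyset=\infty$. The *window* of $q$ in $\mathcal F_j$ is $I_j(q)=\{i\in[n]:t_j(q)<i\le t_{j+1}(q)\}$.

**Algorithm 1: Query-Peeling Hashing (one copy).**

1. When $x_i$ arrives, use the forests determined by the current sketch.
2. Put $x_i$ in the bucket $(\mathrm{cell}(x_i),j,v,I)$ for every $j\in[J]$, every active leaf $v$ of $\mathcal F_j$ on the $i$-route of $\phi(x_i)$, and every dyadic interval $I\subseteq[n]$ containing $i$.
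3. Add $(i,\phi(x_i))$ to the sketch with probability $n^{\mu-1}$.
4. For a query $q$, consider each $j$ and each active leaf $v$ of $\mathcal F_j$. The times $i\in I_j(\phi(q))$ at which $v$ is on the $i$-route of $\phi(q)$ form an interval. Partition it into $O(\log n)$ dyadic intervals $I$, and probe each $(\mathrm{cell}(q),j,v,I)$.

**Remark 1.** The complete scheme adds three details.

- It runs $\lceil10n^\epsilon\rceil$ copies with disjoint bucket names. They share $\mathcal I$ and the pool of Section 3.2, and are otherwise independent.
- If $|\mathcal I|$ exceeds $n^{\mu+\epsilon}$, it aborts, and all queries probe nothing.
- A row code larger than $n^{\rho_u+4\epsilon}$, or a query code larger than $n^{\rho_q+4\epsilon}$, is replaced by the empty set.

### 3.2 The Recentering Forest

**Nodes.** A *type* is a pair $(r_1,r_2)$ of positive multiples of $\delta$ with $r_2\le R+\delta$ and $|r_1-r_2|<1$. It is *wide* if $r_1^2+r_2^2>c_0^2$, and *tight* otherwise. Let $Z$ be the number of types.

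A node has a center $o\in\mathbb R^m$, a type, and a level in $\{0,\dots,K\}$. Write $\mathrm{sh}(x)=\delta(\lfloor\|x-o\|/\delta\rfloor+1)$. The node *admits* a row $x$ if $\mathrm{sh}(x)=r_1$, and a query $q$ if $\mathrm{sh}(q)=r_2$.

**Filters.** Let $\hat x=(x-o)/\|x-o\|$, or a fixed unit vector if $x=o$. Set $\tau^2=\frac12\max\{0,c_0^2-r_1^2-r_2^2\}$ and $R_k=(r_k^2+\tau^2)^{1/2}$ for $k=1,2$. Admitted points are lifted to the unit vectors
$$\tilde x=(r_1\hat x,\tau)/R_1,\qquad \tilde q=(r_2\hat q,\tau)/R_2.$$
Define
$$\alpha=\frac{R_1^2+R_2^2-1}{2R_1R_2},\qquad \eta_1=\frac{\sqrt{\rho_q}+\alpha\sqrt{\rho_u}}{\sqrt{1-\alpha^2}},\qquad \eta_2=\frac{\sqrt{\rho_u}+\alpha\sqrt{\rho_q}}{\sqrt{1-\alpha^2}}.$$
Since $R_1^2+R_2^2\ge c_0^2$ and $|R_1-R_2|<1$, we have $1-c_0^{-2}\le\alpha<1$. Put $w=\eta_1^2+\rho_u=\eta_2^2+\rho_q$.

The *pool* consists of independent standard Gaussian vectors $z_1,\dots,z_M\in\mathbb R^{m+1}$. A row *passes* $z$ if $\langle z,\tilde x\rangle\ge\sqrt{2T}\eta_1$, and a query passes it if $\langle z,\tilde q\rangle\ge\sqrt{2T}\eta_2$. The *rate* of the type is $\omega=e^{T(w+\epsilon)}/M$.

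**Algorithm 2: Recentering forest of a stamped set $Q$.**

Create one root of each type, with center $0$ and level $0$. Its *members* are the points of $Q$ that it admits as queries. Nodes of level $K$ are leaves. At any other node, list the members as $y_1,\dots,y_N$ by stamp, breaking ties lexicographically, and do the following.

1. Call $y_j$ *crowded* if more than $e^{-T}j$ indices $l\le j$ satisfy $\langle y_l-o,y_j-o\rangle\ge\delta_1$. Say that $y$ *captures* $q$ if $\langle y-o,q-o\rangle\ge\delta_2$.
2. If the node is wide, scan the list. A member becomes a *pivot* if it is crowded and no earlier pivot captures it. Tight nodes have no pivots.
3. Call $y_j$ *free* if no pivot $y_l$ with $l\le j$ captures it.
4. For each pool vector create a *filter child*, with the same center and type and the next level. Its members are the free members that pass the vector, with unchanged stamps.
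5. For each pivot $y$ and each type create a *pivot child*, with the same level and center $o+(\delta_2/R^2)(y-o)$. Its members are those members that it admits and whose first capturing pivot is $y$. Each takes the larger of its own stamp and the stamp of $y$.

**Routes.** Every route starts at the roots that admit the point, and enters only nodes that admit it.

- The $i$-route of a row enters all filter children that it passes, and the children of all pivots with stamp less than $i$.
- The $i$-route of a query enters the children of its first capturing pivot, if that pivot exists and has stamp less than $i$. Otherwise it enters the filter children that it passes.

For a query, each edge thus imposes at most a one-sided condition on $i$. This justifies the interval in step 4 of Algorithm 1. The *full route* of a row is the union of its $i$-routes. The full route of a query takes both of its options at every node. Nodes are named by their paths.

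**Activation.** Draw independent uniform numbers $\xi_{k,l}\in[0,1]$. The edge for $z_l$ out of a level-$k$ node of rate $\omega$ is active if $\xi_{k,l}\le\omega$. A node is active if all filter edges above it are. The probability of this is the product of their rates, which we call the *weight* of the node. Hence $s^i(q,x)$ is the total weight of the leaves common to two $i$-routes. The forests themselves do not depend on $\xi$.

### 3.3 Space-efficient Implementation

The encoder need not store the forests. The stamps $t_{j+1}$ are defined from $\mathcal F_j$, and the members of a node are defined from those of its parent. Both $J$ and the depth of a forest are constant, so this recursion has constant depth.

Each step consists of loops over $\mathcal X$, the sketch, or a route. For example, one loop over $\mathcal X$ finds the next member of a node, and another decides whether it is crowded. Apart from counters, only the pivot lists along the current paths are kept, and each has at most $n^\epsilon$ entries by Lemma 1. Recomputing everything else on demand takes polynomial time. The memory besides the sketch, including the shared randomness, is $dn^{O(\epsilon)}$ words.

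### 3.4 Distributed QPH

Suppose the indexed rows are spread over several machines. Each machine samples its own rows, and the union of the samples is broadcast. Row $i$ is then hashed locally, using the sampled rows of smaller index. The codes are those of the sequential run, and the machines together upload only one sketch.

### 3.5 Analysis

The trade-off is described by the two conditions
$$\kappa(c)^2\ge1-\mu,\qquad \kappa\big(\sqrt{2c^2-1}\big)\ge1.\tag{4}$$

**Definition 2.** Assume (4) and fix $\epsilon\in(0,1)$. By continuity we can choose $c_0\in(1,c)$ and then $\delta\in(0,0.1)$ so that, with $\zeta=4\delta/(c_0-1)$ and $\gamma_0^2=(2c_0^2-1)\frac{1-\zeta}{1+\zeta}$,
$$(1-6\delta)c-\delta\ge c_0+2\delta,\quad \zeta<1-c_0^{-2},\quad \kappa(c_0)^2\ge1-\mu-\epsilon,\quad \kappa(\gamma_0)^2\ge1-\epsilon.\tag{5}$$
The remaining parameters are chosen in this order.

- $m=\lceil24\delta^{-2}\ln n\rceil$, and $L$ is a constant integer such that $R=\delta L\ge2$ and $(1-1/R)^m\ge2n^{-\epsilon}$ for large $n$.
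- $\delta_1=\delta^2/2$, $\delta_2=\delta_1^2/(2R^2)$ and $D=R^4/\delta_2^2$.
- $\bar w$ is the largest $w$ over all types, and $K$ is a constant integer above $\max\{D,2\bar w+3\}/\epsilon$.
- $T=(\ln n)/K$ and $M=\lceil e^{T(2\bar w+3)}\rceil$. Thus all rates are at most $1$, and $M\le n^\epsilon$ for large $n$.
- $J$ is a constant integer with $n^{\epsilon J}>|\mathcal X|$.

The pool is *accurate* if, for every intersection of two halfspaces, the fraction of the pool inside it is within $e^{-T(\bar w+1)}$ of its Gaussian measure.

Throughout, $n$ is sufficiently large. Implied constants do not depend on $n$ or $d$, and those in exponents $O(\epsilon)$ are absolute.

**Lemma 1 (Forest).** *A forest has depth at most $K+D$ and at most $n^\epsilon$ pivots per node. Its $i$-routes depend only on the points of $Q$ with stamp less than $i$. If the pool is accurate, the following hold for all $x,q\in\mathcal X$ and $i\in[n]$.*

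*(a) The nodes on the full route of a row have total weight at most $n^{\rho_u+2\epsilon}$. For a query the bound is $n^{\rho_q+2\epsilon}$.*

*(b) If $q,x$ are close, their $i$-routes share an active leaf with probability $1-o(1)$.*

*(c) If $q,x$ are distant, then $s^i(q,x)\le n^{\rho_q-1+\mu+3\epsilon}$.*

*(d) The sum of $s^i(q,x)$, over all $q\in Q$ that are distant from $x$ and have stamp less than $i$, is at most $|Q|\,n^{\rho_q-1+3\epsilon}$.*

**Remark 2.** Part (c) is the data-independent guarantee for each pair. Part (d) is the data-dependent guarantee on average over the queries. One forest has both, and their ratio $n^\mu$ is the sample size that we need.

**Theorem 1 (QPH).** *Let $c>1$, $0\le\mu<1$ and $\rho_u,\rho_q\ge0$ satisfy (4). For every $\epsilon>0$, all large $n$ and every $d$, there is an $(n^{\mu+\epsilon},n^{\rho_u+\epsilon},n^{\rho_q+\epsilon})$ online scheme.*

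*On a real RAM, it hashes a row in time $dn^\epsilon+n^{O(1)}$, using $dn^\epsilon$ words besides the sketch. It also supports an index of expected size $O(dn+n^{1+\rho_u+\epsilon})$ and expected query time $O(dn^{\rho_q+\epsilon})$. If some row is within distance $1$ of the query, the index returns a row within distance $c$ with probability at least $0.9$.*

**Theorem 2 (Lower bound).** *Let $c>1$, $0\le\mu<1$ and $\rho_u,\rho_q\ge0$ violate (4). There is a constant $C$ such that, for all large $n$ and all $d\ge C\log n$, no $(n^\mu,n^{\rho_u},n^{\rho_q})$ advised scheme exists. This holds even for rows and queries in a scaled copy of $\{0,1\}^d$.*

If $\rho_u=\rho_q=\rho$, then $\kappa(\gamma)=\gamma\sqrt\rho$. This gives the formula in the abstract.

**Corollary 1.** *For $0\le\mu<1$, the closure of the set of achievable exponents is given by (4), for online and advised schemes alike. The optimal balanced exponent is $\max\{(1-\mu)/c^2,\,1/(2c^2-1)\}$. It equals the batch optimum exactly when $\mu\ge(c^2-1)/(2c^2-1)$.*

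**Remark 3.** Theorem 2 applies in dimension $O(\log n)$. There the exact mean and covariance of binary data occupy $O(\log^3n)$ bits, and an $\ell\times d$ sketch with $\ell<d$ occupies $O(\log^2n)$ words. With words of $n^{o(1)}$ bits, neither batch PCA hashing nor OSH, FROSH or DFROSH can therefore improve the worst-case LSH exponent under Definition 1. Their measured advantage must come from structure in the data.

## 4 Theoretical Proof

### 4.1 Preliminaries

We use Hoeffding's inequality and four standard facts.

**Fact 1 (chi-square tail).** If $z$ is standard Gaussian in $\mathbb R^m$ and $0<\delta<1$, then $\mathbb P(|\|z\|/\sqrt m-1|>\delta)\le2e^{-m\delta^2/8}$.

**Fact 2 (Slepian).** For jointly Gaussian standard variables $X,Y$, the probability $\mathbb P(X\ge s,Y\ge s')$ is nondecreasing in their correlation.

**Fact 3 (Vapnik–Chervonenkis; [17, Ch. 12]).** Suppose a class of sets has at most $\Pi$ traces on any $M$ points. For $M$ independent samples, all empirical frequencies are within $\vartheta$ of the true probabilities, except with probability at most $8\Pi e^{-M\vartheta^2/32}$.

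For intersections of two halfspaces in $\mathbb R^{m+1}$, we have $\Pi\le(M+1)^{2(m+2)}$. Our parameters give $M\vartheta^2\ge n^{1/K}$. So the pool is accurate except with probability $\exp(-n^{\Omega(1)})$.

For the last fact, give $\{0,1\}^d$ the uniform measure. Let $P_t$ be the noise operator that flips each bit independently with probability $p(t)=(1-e^{-t})/2$.

**Fact 4 (hypercontractivity; [18, Ch. 10]).** If $r,r'>0$ and $rr'=e^{-2t}$, then $\langle f,P_tf'\rangle\le\|f\|_{1+r}\|f'\|_{1+r'}$.

The next lemma bounds collisions for fixed maps. For $\gamma\ge1$ and $a,b\ge0$, put
$$\psi_\gamma(a,b)=\Big(\frac{\gamma-\gamma^{-1}}2\Big)^2(a^2+b^2)+\frac{\gamma^2-\gamma^{-2}}2\,ab,$$
so that $\psi_\gamma(\sqrt{\rho_u},\sqrt{\rho_q})=\kappa(\gamma)^2-\rho_q$.

**Lemma 2.** *Let $g,h$ map $\{0,1\}^d$ to finite sets. Let $H(t)=\mathbb E|g(q)\cap h(x)|$, where $q$ is uniform and $x\sim P_t(q)$. For $t=\infty$ the two points are independent. Fix $0<t<\infty$, and suppose that $H(t)>0$, $\mathbb E|h|\le e^{a^2}H(t)$ and $\mathbb E|g|\le e^{b^2}H(t)$. Then*

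*(i) $H(\gamma^2t)\ge H(t)e^{-\psi_\gamma(a,b)}$ for every $\gamma\ge1$;*

*(ii) $H(\infty)\ge H(t)e^{-\psi_\gamma(a,b)}$ for $\gamma^2=(1+e^{-t})/(1-e^{-t})$.*

For $g=h$, part (i) is the inequality used in [3]. For $a=b$, it is a continuous-time form of Sağlam's monotonicity theorem [14], which also has an entropy proof. Part (ii) is the estimate behind the lower bound in [7].

*Proof.* **One bucket.** Let $V$ and $W$ be the nonempty sets of rows and queries assigned to one bucket, with measures $|V|$ and $|W|$. Write
$$H_0(t)=\langle1_W,P_t1_V\rangle,\qquad a_0^2=\ln\frac{|V|}{H_0(t)},\qquad b_0^2=\ln\frac{|W|}{H_0(t)}.$$
We first show that
$$-tH_0'(t)\le H_0(t)\,a_0b_0.\tag{6}$$

For $0<s<t$, let $u=P_s1_V$ and $v=P_{t-s}1_W$. Both are positive. Let $u_*,v_*$ be their values after bit $k$ is flipped, and write $\mathsf A[\cdot]=\frac14\sum_k\mathbb E[\cdot]$. Define
$$E_0=(u_*-u)(v_*-v),\quad E_1=E_0+(vu_*-v_*u)\ln\frac{u_*}u,\quad E_2=E_0+(uv_*-u_*v)\ln\frac{v_*}v.$$
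The generator of $P_t$ is $u\mapsto\frac12\sum_k(u_*-u)$. Differentiating and symmetrizing over each edge of the cube gives
$$-H_0'(t)=\mathsf A[E_0],\qquad -\frac d{ds}\mathbb E[vu\ln u]=\mathsf A[E_1],\qquad \frac d{ds}\mathbb E[uv\ln v]=\mathsf A[E_2].$$
Here $E_1=v\,(u_*\ln\frac{u_*}u-u_*+u)+v_*\,(u\ln\frac u{u_*}-u+u_*)\ge0$, and likewise $E_2\ge0$.

We claim that $E_0\le\sqrt{E_1E_2}$. By homogeneity take $u=v=1$, $u_*=e^y$ and $v_*=e^z$. The claim is immediate if $yz\le0$ or $y=z$. Otherwise, with $\chi(y)=\sinh(y/2)/(y/2)$,
$$E_1E_2-E_0^2=(e^y-e^z)(y-z)\,yz\,e^{(y+z)/2}\big[\chi(y)\chi(z)-\chi(y-z)\big].$$
This is nonnegative, because $\chi(y)\ge1$ increases with $|y|$ and $|y-z|\le\max\{|y|,|z|\}$.

Since $u\ln u=0$ at $s=0$, Jensen's inequality gives
$$\int_0^t\mathsf A[E_1]\,ds=-\mathbb E\big[1_W\,(P_t1_V)\ln(P_t1_V)\big]\le H_0b_0^2.$$
Symmetrically, $\int_0^t\mathsf A[E_2]\,ds\le H_0a_0^2$. Integrating the claim over $s$ and applying Cauchy–Schwarz proves (6).

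Next let $\varrho=e^{-t}$. Fact 4 with $r=\varrho\lambda$ and $r'=\varrho/\lambda$, after taking logarithms, reads
$$(1-\varrho^2)\ln(1/H_0)\le a_0^2(1+\varrho/\lambda)+b_0^2(1+\varrho\lambda).$$
Taking the infimum over $\lambda>0$ gives, for the $\gamma$ of part (ii),
$$\ln\frac{H_0}{|V||W|}=\ln\frac1{H_0}-a_0^2-b_0^2\le\frac{\varrho^2(a_0^2+b_0^2)+2\varrho a_0b_0}{1-\varrho^2}=\psi_\gamma(a_0,b_0).\tag{7}$$

**All buckets.** Sum over the buckets for which $V$ and $W$ are nonempty. The log-sum inequality gives $\sum H_0a_0^2\le Ha^2$ and $\sum H_0b_0^2\le Hb^2$, and hence $\sum H_0a_0b_0\le Hab$. By (7) and Jensen's inequality,
$$H(\infty)\ge\sum H_0e^{-\psi_\gamma(a_0,b_0)}\ge H(t)e^{-\psi_\gamma(a,b)}.$$
This proves (ii).

For (i), we may assume by continuity that the hypotheses on $a,b$ are strict. For $s\ge t$ put
$$a(s)^2=a^2+\ln\frac{H(t)}{H(s)},\qquad b(s)^2=b^2+\ln\frac{H(t)}{H(s)}.$$
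These are positive because $H(s)\le\min\{\mathbb E|h|,\mathbb E|g|\}$. Summing (6) at time $s$ gives $-sH'(s)\le H(s)a(s)b(s)$. Thus $\Sigma(s)=a(s)+b(s)$ satisfies $\Sigma'\le\Sigma/(2s)$, and so $\Sigma(\gamma^2t)\le\gamma(a+b)$.

Finally, $b(s)=\frac12\big(\Sigma+(b^2-a^2)/\Sigma\big)$. This is nondecreasing in $\Sigma$ on the range $\Sigma^2\ge|b^2-a^2|$, which contains $\Sigma(s)$. Therefore $b(\gamma^2t)\le\frac12\big(\gamma(a+b)+(b-a)/\gamma\big)$. Squaring and subtracting $b^2$ proves (i). ∎

The last preliminary is a standard exponential-moment bound. It limits the benefit of choosing the advice after seeing the stream.

**Lemma 3.** *For each $\sigma\in\{0,1\}^S$, let $Y_1^\sigma,\dots,Y_n^\sigma\in[0,1]$ be adapted to a filtration. Let $\bar Y_i^\sigma$ be the conditional mean of $Y_i^\sigma$ given the past. For any random $\sigma^*$,*
$$\mathbb E\sum_iY_i^{\sigma^*}\le2\,\mathbb E\sum_i\bar Y_i^{\sigma^*}+S,\qquad \mathbb E\sum_i\bar Y_i^{\sigma^*}\le2\,\mathbb E\sum_iY_i^{\sigma^*}+2S.$$

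*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence, for fixed $\sigma$, both $\exp\sum_i(Y_i^\sigma-2\bar Y_i^\sigma)$ and $\exp\sum_i(\bar Y_i^\sigma/2-Y_i^\sigma)$ have mean at most $1$. At $\sigma^*$ their means are at most $2^S$. Jensen's inequality finishes the proof. ∎

### 4.2 Proof of Lemma 1

**Depth and time.** Initially every query is within distance $R$ of the center. If a pivot $y$ with $\|y-o\|\le R$ captures $q$, then the new center $o'$ satisfies
$$\|q-o'\|^2\le\|q-o\|^2-\delta_2^2/R^2.\tag{8}$$
By induction, all members and all routed queries stay within distance $R$ of the center.

A crowded member $y$ has $\|y-o\|\ge\delta_1/R$, so it captures itself. It follows that free members are not crowded. Applying (8) to the last pivot on a path also shows that the path has at most $D$ pivot edges.

At each node, the members with stamp less than $i$ form a prefix of the list. By induction on depth, these members and the pivots among them depend only on the points of $Q$ with stamp less than $i$. The same is therefore true of the $i$-routes.

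We also need the following property.

> (M) If $q\in Q$ has stamp less than $i$, then it is a member, with stamp less than $i$, of every node on its $i$-route.

This too follows by induction. If the route takes a pivot edge, both stamps in step 5 are less than $i$. Otherwise no pivot with stamp less than $i$ captures $q$, so $q$ is free and step 4 applies.

**Pivots.** Translate the center to $0$. If $k$ vectors $y_l$ each have inner product at least $\vartheta>0$ with one unit vector, then
$$k^2\vartheta^2\le\Big\|\sum_ly_l\Big\|^2=\sum_{l,l'}\langle y_l,y_{l'}\rangle.\tag{9}$$
Distinct pivots have inner product below $\delta_2$. Suppose $k$ of them have inner product at least $\delta_1$ with one member. Then (9) with $\vartheta=\delta_1/R$ gives $2k^2\delta_2\le kR^2+k^2\delta_2$, so $k\le R^2/\delta_2$.

A pivot with index in $[2^j,2^{j+1})$ has more than $e^{-T}2^j$ such partners among the first $2^{j+1}$ members. By double counting, there are at most $2e^TR^2/\delta_2$ pivots in this range. A node thus has $O(e^T\log n)\le n^\epsilon$ pivots.

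Now suppose that $k$ free members have inner product at least $\delta$ with one unit vector. None is crowded, so at most $2ke^{-T}N$ ordered pairs of them have inner product at least $\delta_1$. By (9), $k^2\delta^2\le2ke^{-T}NR^2+k^2\delta^2/2$. Hence
$$k\le4R^2\delta^{-2}e^{-T}N.\tag{10}$$

**Correlations.** Let a node admit $x$ and $q$. The points $\bar x=o+r_1\hat x$ and $\bar q=o+r_2\hat q$ are within $\delta$ of $x$ and $q$, and
$$\langle\tilde x,\tilde q\rangle=\frac{R_1^2+R_2^2-\|\bar x-\bar q\|^2}{2R_1R_2}.$$
A close pair therefore has correlation at least $\alpha$. A distant pair has correlation at most $\beta_0=(R_1^2+R_2^2-c_0^2)/(2R_1R_2)\in[0,\alpha)$.

Call the pair *separated* if either the node is tight and the pair is distant, or the node is wide and $\langle\hat x,q-o\rangle<\delta$. A separated pair has correlation at most $\zeta$. In the tight case this holds because $\beta_0=0$. In the wide case $\tau=0$ and $c_0<r_1+r_2<2r_2+1$, so the correlation is below $2\delta/r_2<\zeta$.

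For $0\le\beta\le\alpha$, let $\Gamma(\beta)^2=\frac{(1-\beta)(1+\alpha)}{(1+\beta)(1-\alpha)}$. Then
$$\Gamma(\beta_0)^2\ge\frac{1-\beta_0}{1-\alpha}=\frac{c_0^2-(R_1-R_2)^2}{1-(R_1-R_2)^2}\ge c_0^2,\qquad \Gamma(\zeta)\ge\gamma_0.\tag{11}$$
The second bound uses $\alpha\ge1-c_0^{-2}>\zeta$.

**One filter step.** A Gaussian vector is passed by the row with probability at most $e^{-T\eta_1^2}$, and by the query with probability at most $e^{-T\eta_2^2}$.

Let $\boldsymbol\eta=(\eta_1,\eta_2)^\top$, and let $\mathbf C_\beta$ be the $2\times2$ correlation matrix with off-diagonal entry $\beta\in[0,\alpha]$. Substituting the definitions gives
$$\frac{\eta_1-\beta\eta_2}{\sqrt{1-\beta^2}}=\frac{(1-\alpha\beta)\sqrt{\rho_q}+(\alpha-\beta)\sqrt{\rho_u}}{\sqrt{(1-\alpha^2)(1-\beta^2)}}=\kappa(\Gamma(\beta)).$$
Consequently
$$\boldsymbol\eta^\top\mathbf C_\beta^{-1}\boldsymbol\eta=w-\rho_q+\kappa(\Gamma(\beta))^2.\tag{12}$$
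The vector $\mathbf C_\beta^{-1}\boldsymbol\eta$ is nonnegative, because $\eta_1\ge\alpha\eta_2$ and $\eta_2\ge\alpha\eta_1$. Apply the Gaussian tail bound to the linear combination of the two projections with these coefficients. A pair of correlation at most $\beta$ then passes jointly with probability at most $\exp(-T\boldsymbol\eta^\top\mathbf C_\beta^{-1}\boldsymbol\eta)$.

At $\beta=\alpha$, the value in (12) is $w$. Integrate the density over the unit square above the two thresholds and use Fact 2. A close pair passes jointly with probability at least $e^{-Tw-O(\sqrt T)}$.

We now replace Gaussian measure by the accurate pool and use (5) and (11). The rate $\omega$, multiplied by the number of pool vectors passed, obeys these bounds:

| Vectors passed by | Bound |
|---|---|
| one row | at most $2e^{T(\rho_u+\epsilon)}$ |
| one query | at most $2e^{T(\rho_q+\epsilon)}$ |
| both points of a close pair | at least $e^{\epsilon T/2}$ |
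| both points of a distant pair | at most $2e^{T(\rho_q-1+\mu+2\epsilon)}$ |
| both points of a separated pair | at most $2e^{T(\rho_q-1+2\epsilon)}$ |

**Parts (a) and (c).** Group paths by their pattern of filter and pivot edges. There are $O(1)$ patterns and roots. A pivot step multiplies the total weight by at most $O(e^T\log n)$ for a row, and by at most $Z$ for a query or a pair. A filter step multiplies it by at most the relevant entry of the table. Since $e^{TK}=n$ and $D/K<\epsilon$, both parts follow.

**Part (b).** For any center within distance $R$ of $q$, the shells of the close pair form a type. So some root admits both points. Whenever the query takes a pivot edge, some child of that pivot admits both, and the row enters it too.

Follow one such common path. Whenever the query takes filter edges, choose the first active edge passed by both points. The node reached at level $k$ is independent of the numbers $\xi_{k,l}$. The step therefore fails with probability at most $\exp(-e^{\epsilon T/2})$, and there are $K$ such steps.

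**Part (d).** For a node $v$, let $\Phi(v)$ count all its members if $v$ is wide, and only its members distant from $x$ if $v$ is tight. At a non-leaf node $v$ on the route of $x$,
$$\omega\sum_{v'}\Phi(v')\le O(1)\,e^{T(\rho_q-1+2\epsilon)}\,\Phi(v),\tag{13}$$
where $v'$ ranges over the filter children passed by $x$.

For a tight node, (13) follows from the last row of the table. For a wide node, that row handles the free members separated from $x$. By (10), only $O(e^{-T})\Phi(v)$ other free members exist, and the second row handles them.

Only wide nodes have pivot children, and the values of $\Phi$ on these children sum to at most $Z\Phi(v)$. The values on the roots sum to at most $Z|Q|$. Summing over patterns as before, the leaves on the route of $x$ satisfy
$$\sum_v\mathrm{weight}(v)\,\Phi(v)\le O(1)\,|Q|\,n^{\rho_q-1+2\epsilon}.$$
By (M), the left side bounds the sum in (d). ∎

### 4.3 Proof of Theorem 1

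We prove the bounds with $O(\epsilon)$ in the exponents, which suffices after rescaling $\epsilon$. All route sizes and collision counts are polynomially bounded for every pool. Inaccurate pools therefore contribute $o(1)$ to the probabilities and expectations below, and we fix an accurate pool. We first analyze the scheme without aborting or truncating.

**The scheme is online.** The stamped set $\{(q,t_j(q)):t_j(q)<i\}$ is determined by the sampled rows before time $i$. This follows by induction on $j$, using (3) and the statement on $i$-routes in Lemma 1. Hence the $i$-routes used to hash $x_i$ agree with those computed from the final sketch. Also, $f^i_j$ and the event $i\in I_j(q)$ are determined before the $i$-th sampling coin is tossed.

**The windows cover the stream.** By Lemma 1(c) and (d),
$$0\le f^i_j\le1,\qquad \sum_{q:\,t_j(q)<i}f^i_j(q,x)\le n^{-\mu}|Q_j|.$$
By Markov's inequality, $|\mathcal I|\le n^{\mu+\epsilon}$ with probability $1-o(1)$. In that case, summing the condition in (3) over $q\in Q_{j+1}$ gives
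$$n^{2\epsilon}|Q_{j+1}|\le|\mathcal I|\,n^{-\mu}|Q_j|\le n^\epsilon|Q_j|.$$
Thus $Q_{J+1}=\emptyset$, and the windows $I_1(q),\dots,I_J(q)$ partition $[n]$ for every $q\in\mathcal X$.

**The grid preserves the problem.** By Fact 1, a fixed pair satisfies
$$(1-6\delta)\|x-q\|\le\|\mathbf G(x-q)\|\le(1-4\delta)\|x-q\|$$
except with probability $n^{-2}$. If the two cells agree, then $\phi(x)-\phi(q)$ is within $\delta$ of $\mathbf G(x-q)$. When both events occur, distance at most $1$ gives a close pair, and by (5) distance above $c$ gives a distant pair.

If $\|x-q\|\le1$, each coordinate independently separates the cells with probability at most $1/R$. So the pair shares a cell and is close with probability at least $2n^{-\epsilon}-n^{-2}\ge n^{-\epsilon}$.

**False candidates.** Fix one copy, condition on $\phi$, and write $q'=\phi(q)$. Row $i$ and the query share no bucket if their cells differ. Otherwise they share exactly one bucket for each active leaf common to their $i$-routes in the forest $\mathcal F_j$ with $i\in I_j(q')$. The expected contribution of rows distant from $q'$ is therefore at most
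$$n^{\rho_q+3\epsilon}\sum_{j}\mathbb E\sum_{i\in I_j(q')}n^{\mu-1}f^i_j(q',\phi(x_i))=n^{\rho_q+3\epsilon}\sum_j\mathbb E\sum_{i\in\mathcal I\cap I_j(q')}f^i_j(q',\phi(x_i)).$$
The equality holds because each term is determined before its own sampling coin. By (3), each inner sum on the right is at most $n^{2\epsilon}+1$.

A row at distance above $c$ shares the cell of $q$ without being distant with probability at most $n^{-2}$. In that case it contributes at most $n^{\rho_q+2\epsilon}$ in expectation, by Lemma 1(a). Over all copies, the quantity in (R3) is thus $O(n^{\rho_q+6\epsilon})$. Aborting and truncating can only reduce it.

**Sizes and recall.** Each sampled row takes $O(n^\epsilon\log n)$ bits over all copies, so $S\le n^{\mu+3\epsilon}$. By Lemma 1(a), the expected code sizes are $O(n^{\rho_u+3\epsilon}\log n)$ and $O(n^{\rho_q+3\epsilon}\log n)$. Truncation therefore enforces (R1) and affects a given row or query with probability $o(1)$.

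Let $\|x_i-q\|\le1$, and condition on a set $\mathcal I$ that causes no abort. Call a copy *successful* if the pair shares a cell and its $i$-routes share an active leaf in all $J$ forests. By Lemma 1(b), the copies are successful independently, each with probability at least $n^{-\epsilon}/2$. Since the windows cover $[n]$, a successful copy gives a common bucket. The total failure probability is at most $e^{-5}+o(1)$, which proves (R2).

**Running times.** Section 3.3 gives the bounds for hashing. For the index we omit truncation. Each row also reports the active nodes on its route and their current stamped pivot lists. The index keeps these in search trees, together with the rows and, for each cell and leaf, the row indices in order. Lemma 1(a) gives the size bound.

A query traverses the stored part of its full route in expected time $dn^{\rho_q+O(\epsilon)}$. A node visited by row $i$ stores all its pivots with stamp less than $i$. By merging sorted lists, the query can therefore enumerate the *candidates* of $\mathcal F_j$ in order of $i$. These are the pairs $(i,v)$ such that row $i$ is in its cell and $v$ is an active leaf on both $i$-routes.

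The query does not compute its windows. In each copy it puts $\theta_1=0$ and, for $j=1,\dots,J$, checks the candidates of $\mathcal F_j$ with $i>\theta_j$. It returns any row within distance $c$. After more than $B'=n^{\rho_q+7\epsilon}$ failed checks, it sets $\theta_{j+1}$ to the last checked index minus one and moves to the next forest. If the candidates run out, it leaves the copy.

With probability $1-o(1)$ there is no abort, and at most $B'$ false candidates lie in the true windows. Induction then gives $\theta_j\ge t_j(q')$ for every forest reached. Since $t_{J+1}=\infty$, the limit cannot be hit in $\mathcal F_J$. Thus, unless an answer is found earlier, every index $i$ has all its candidates checked in some forest. A successful copy then produces an answer. The total expected time is $dn^{\rho_q+O(\epsilon)}$. ∎

### 4.4 Proof of Theorem 2

Suppose a scheme exists. We may assume that (R1) holds for all arguments of the maps, by replacing oversized values with the empty set. Put $\eta=0.01$.

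Once the shared randomness is fixed, a *configuration* consists of an advice string, a time $i$ and a state $\sigma_{i-1}$. There are at most $n4^S$ configurations. Each determines fixed maps $g,h$, and we write $X(q,x)=|g(q)\cap h(x)|$. We will apply Lemma 2 with $a^2=\ln(U/\eta^2)$ and $b^2=\ln(B/\eta^2)$, for which
$$e^{-\psi_\gamma(a,b)}=B\,n^{-\kappa(\gamma)^2-o(1)}.\tag{14}$$

**Case 1: $\kappa(c)^2<1-\mu$.** We use more clusters than the sketch can remember. Choose $\gamma>c$ and $\nu>\mu$ with $\kappa(\gamma)^2<1-\nu$. For a small constant $t>0$, there is $p_0$ with
$$p(t)<p_0,\qquad c^2p_0<p(\gamma^2t)<1/2.$$
Scale the cube by $(p_0d)^{-1/2}$.

Draw $N=\lceil n^\nu\rceil$ independent uniform centers $q_1,\dots,q_N$. Each row independently picks a uniform index $j_i\in[N]$. With probability $N/n$ the row is *planted*, and $x_i\sim P_t(q_{j_i})$. Otherwise it is a *decoy*, and $x_i\sim P_{\gamma^2t}(q_{j_i})$.

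For large $C$, Hoeffding's inequality shows that two properties hold with probability at least $1-n^{-2}$. Every planted row is within distance $1$ of its center. Every other row–center pair has distance above $c$.

For each fixed advice $\sigma$, run the encoder on the stream and set
$$Y_i^\sigma=\mathbf 1[i\text{ planted and }X(q_{j_i},x_i)\ge1],\qquad Z_i^\sigma=\mathbf 1[i\text{ a decoy}]\,X(q_{j_i},x_i)/B.$$
Both lie in $[0,1]$. Each center has a planted row with probability at least $1-1/e$. Applying the guarantees of the scheme to the $N$ centers as queries gives
$$\mathbb E\sum_iY_i^{\sigma^*}\ge N/2,\qquad \mathbb E\sum_iZ_i^{\sigma^*}\le2N.\tag{15}$$

For a configuration, define
$$\pi(q)=\mathbb P_{x\sim P_t(q)}(X(q,x)\ge1),\qquad \lambda(q)=\mathbb E_{x\sim P_{\gamma^2t}(q)}X(q,x).$$
Call $q$ *lucky* if $\pi(q)\ge\eta$ and $\lambda(q)\le BN/(\eta n)$.

The lucky set has measure at most $\eta$. Otherwise, make $g$ empty outside that set. Then $H(t)\ge\eta^2$ and $H(\gamma^2t)/H(t)\le BN/(\eta^2n)$. Since $\kappa(\gamma)^2<1-\nu$, this contradicts Lemma 2(i) and (14).

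The centers are independent of the shared randomness. By Hoeffding's inequality, every configuration has at most $2\eta N$ lucky centers, except with probability $n4^Se^{-2\eta^2N}=o(1)$. Call this good event $\mathcal E$. For every $q$, the definition of luck gives
$$\pi(q)\le\eta+\mathbf 1[q\text{ lucky}]+\frac{\eta n}{BN}\lambda(q).\tag{16}$$

Take the filtration that first reveals the shared randomness and the centers, and then reveals the rows with their labels one at a time. For fixed $\sigma$, the configuration at time $i$ is determined by the past. Hence
$$\bar Y_i^\sigma=\frac1n\sum_j\pi(q_j),\qquad \bar Z_i^\sigma=\frac{1-N/n}{BN}\sum_j\lambda(q_j).$$
On $\mathcal E$, inequality (16) gives $\bar Y_i^\sigma\le3\eta N/n+2\eta\bar Z_i^\sigma$ for all $i$ and $\sigma$. Off $\mathcal E$, we still have $\bar Y_i^\sigma\le N/n$. Both parts of Lemma 3, together with (15) and $S=o(N)$, now yield
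$$\frac N2\le6\eta N+4\eta\,\mathbb E\sum_i\bar Z_i^{\sigma^*}+o(N)\le22\eta N+o(N).$$
This is a contradiction.

**Case 2: $\kappa(\sqrt{2c^2-1})<1$.** We use the random instance of [6], [7]. Choose $\gamma>\sqrt{2c^2-1}$ with $\kappa(\gamma)<1$, and choose $t$ as in Lemma 2(ii). Then $p(t)=1/(\gamma^2+1)<1/(2c^2)$. Take $p_0$ strictly between these two numbers and scale the cube as before.

Let the rows be independent and uniform. Except with probability $n^{-2}$, a query $q\sim P_t(x_i)$ is within distance $1$ of $x_i$ and farther than $c$ from all other rows. Likewise, a uniform query is farther than $c$ from every row.

For a configuration, now define $\pi(x)=\mathbb P_{q\sim P_t(x)}(X(q,x)\ge1)$, and let $\lambda(x)$ be the mean of $X(q,x)$ over uniform $q$. Call $x$ lucky if $\pi(x)\ge\eta$ and $\lambda(x)\le B/(\eta n)$. The lucky set has measure at most $\eta$. Otherwise, restricting $h$ to it contradicts Lemma 2(ii) and (14).

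By Lemma 3, the expected number of rows that are lucky for their actual configurations is at most $2\eta n+S$. In those configurations, the guarantees of the scheme give
$$\mathbb E\sum_i\pi(x_i)\ge(0.9-o(1))n,\qquad \mathbb E\sum_i\lambda(x_i)\le2B.$$
Sum the inequality $\pi(x)\le\eta+\mathbf 1[x\text{ lucky}]+\eta n\lambda(x)/B$ over the rows. We obtain $(0.9-o(1))n\le5\eta n+S$, which is impossible because $S=o(n)$. ∎

## 5 Numerical Comparisons

Table 2 evaluates Corollary 1 at $c=2$. The entries are exact values obtained from (4); we report no experiments.

**Table 2. Optimal exponents for $c=2$.**

| Regime | Exponent | $\mu=0$ | $\mu=1/4$ | Batch optimum [7] | Least $\mu$ attaining it |
|---|---|---|---|---|---|
| Near-linear index, $\rho_u=0$ | $\rho_q$ | $16/25$ | $12/25$ | $7/16$ | $81/256$ |
| Balanced, $\rho_u=\rho_q$ | $\rho$ | $1/4$ | $3/16$ | $1/7$ | $3/7$ |
| Fast queries, $\rho_q=0$ | $\rho_u$ | $16/9$ | $4/3$ | $7/9$ | $9/16$ |

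- In each regime, the exponent falls linearly in $\mu$ until it meets the batch optimum. A larger sketch with $\mu<1$ brings no further gain.
- In the balanced regime, a sketch of $n^{3/7+o(1)}$ bits reduces the query cost from $n^{1/4+o(1)}$ to $n^{1/7+o(1)}$, and no polynomially smaller sketch does so.

## 6 Conclusions

We have determined how the worst-case exponents of hashing depend on the size of the sketch from which the hash functions are learned. A uniform sample is an optimal sketch. Hashing each row once, on arrival, loses nothing in the exponents against a sketch of equal size computed offline. Our scheme enumerates all reduced queries, which makes hashing slow. It remains open whether the same trade-off can be attained with hashing time close to the size of the code.
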